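\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Compression in Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many training signals are needed to learn an incoherent dictionary of $K=O(d)$ atoms in $\R^d$ when each signal is seen only through $m$ linear measurements. The signals have $S$ equally sized non-zero coefficients and noise of energy $\sigma^2$. For $1\le m\le S$ the sample complexity has order $dK^2S^2/m^4$. Between $S$ and $m_*=2S\log(K/S)/\log(1+\sigma^{-2})$ it equals $d(K/S)^{\lambda+o(1)}$, with an explicit exponent $\lambda\in(1,2]$. At $m_*$ it drops by a power of $K/S$, to order $dK/m$. Thus blind compressed sensing is possible with a constant number of measurements per dictionary entry above the Shannon threshold for a known dictionary, and impossible at this cost below it. The lower bounds hold for all non-adaptive sensing matrices. The upper bounds use Gaussian matrices and exhaustive search, and need neither an initial dictionary nor uncompressed data.
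\end{abstract}

\section{Introduction}\label{sec:intro}

A signal $y\in\R^d$ is sparse in a dictionary $\Phi=(\phi_1,\dots,\phi_K)$ if it is close to a combination of $S\ll d$ of the unit vectors $\phi_k$, called atoms. Compressed sensing recovers such a signal from a short \emph{sketch} $\Gamma y\in\R^m$ when $\Phi$ is known. Dictionary learning recovers $\Phi$ from $N$ signals when these are known in full.

Schnass and Teixeira \cite{ST} asked how far the training data of dictionary learning can be compressed. Their algorithm IcTKM selects supports by thresholding inner products of sketches, and it converges locally when $m$ is of order $S$ up to logarithmic factors. Its dictionary update, however, still reads the uncompressed signals. They close by asking for guarantees that lead towards \emph{blind compressed sensing}, where only the sketches are available.

Gleichman and Eldar \cite{GE} introduced that problem and showed that, with a single sensing matrix, the dictionary must be structurally constrained. For varying sensing matrices there are results for unions of disjoint subspaces \cite{Sil}, algorithms supported by experiments \cite{SB,NS}, and an analysis of one dictionary update with fixed coefficients \cite{AR}. The closest guarantee is due to Nguyen, Soni and Hegde \cite{NSH}. Their polynomial-time method uses $\widetilde O(KS(d/m)^4)$ randomly masked signals. It needs $m\gtrsim S\sqrt d$, spread-out atoms, and $\widetilde O(K)$ uncompressed signals. Minimax lower bounds are known for uncompressed data \cite{JEG}, and for covariance estimation the cost of compression is known to scale as $m^{-2}$ \cite{AKS}. To our knowledge, the dependence of the sample complexity of dictionary learning on $m$ has remained open.

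\textbf{Main Contribution.} We determine this dependence from a single measurement per signal up to the compressed sensing scale $S\log(K/S)$. We use the coefficient model of the featured theorem in \cite{ST}. Write
\begin{equation}\label{eq:alpha}
m=(\alpha+o(1))\cdot2(1+\sigma^2)S\log(K/S),\qquad
\alpha_*=\frac1{(1+\sigma^2)\log(1+\sigma^{-2})}<1 .
\end{equation}
The number $N^*$ of sketches needed to find all atoms to a fixed accuracy satisfies
\[
\begin{array}{ll}
N^*\asymp dK^2S^2/m^4 & \text{for } 1\le m\le S,\\[2pt]
N^*=d\,(K/S)^{\lambda(\alpha)+o(1)} & \text{for } m\ge S \text{ and } \alpha<\alpha_*,\\[2pt]
N^*\asymp dK/m & \text{for } \alpha>\alpha_*,
\end{array}
\]
where
\begin{equation}\label{eq:lambda}
\lambda(\alpha)=\max_{0\le t\le1}(1+t)(1-\alpha t)=
\begin{cases}2-2\alpha,&0\le\alpha\le1/3,\\ (1+\alpha)^2/(4\alpha),&1/3\le\alpha<1.\end{cases}
\end{equation}
Since $\lambda(\alpha_*)>1$, the exponent is discontinuous at $\alpha_*$.

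Both quantities have a history in problems without an unknown dictionary. The curve $\lambda$ is a reparametrization of the detection boundary for sparse Gaussian mixtures \cite{Ing,DJ}, which also appears in sparse regression \cite{ITV}. The value $\alpha_*$ corresponds to the Shannon threshold $m_*$, at which the capacity of $m$ measurements equals the entropy of the support. Reeves, Xu and Zadik \cite{RXZ} proved that sparse regression has an all-or-nothing transition there, for small noise and $S\le K^{1/2-c}$. Our problem requires more on both sides. Below $m_*$ we must bound the information in one sketch with the right polynomial order, for all $S=o(K)$. Above $m_*$ we must control sparse decoding in an arbitrary \emph{wrong} dictionary.

\textbf{Outline.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} presents the estimator and the main theorem, and Section~\ref{sec:concl} lists open questions. The proofs are in the two appendices.

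\section{Notation and Signal Model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\MI$ for mutual information, $Q$ for the standard Gaussian tail function, and $\varphi_s$ for the density of $N(0,s\Id)$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere.

Fix $\sigma>0$, $B\ge6$ and an accuracy $\eps\in(0,1]$. We let $d\to\infty$ with
\begin{equation}\label{eq:regime}
d\le K\le Bd/6,\qquad S\to\infty,\qquad S/K\to0,\qquad 3\sqrt{(\log K)/d}\le\mu\to0,
\end{equation}
and we assume \eqref{eq:alpha} for some $\alpha\in[0,\infty)$. We abbreviate
\[
p=S/K,\qquad L=\log(1/p),\qquad V=1+\sigma^2 .
\]
Note that $SL=o(d)$, and hence $m=o(d)$. The class $\D$ consists of all $d\times K$ matrices with unit columns, $\|\Phi\|^2\le B$, and coherence $\max_{j\ne k}|\ip{\phi_j}{\phi_k}|\le\mu$. The bound $\mu$ may decay arbitrarily slowly.

Let $\X$ be the set of vectors $x=\xi/\sqrt S$, where $\xi\in\{0,\pm1\}^K$ has a support $I$ of size $S$. Training signals are independent copies of
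\[
y=\Phi x+r,\qquad x\text{ uniform on }\X,\qquad r\sim N(0,\sigma^2\Id/d)\text{ independent of }x .
\]
This is the model of the featured theorem in \cite{ST}, without its normalizing factor.

A \emph{non-adaptive design} is any random sequence of $m\times d$ matrices $\Gamma_1,\dots,\Gamma_N$ that is independent of the dictionary and the signals. This includes fast Johnson-Lindenstrauss embeddings, masks, and matrices shared by a batch. In the \emph{Gaussian design} all entries are independent $N(0,1)$. An estimator knows the model parameters, receives the sketches $(\Gamma_n,z_n)$ with $z_n=\Gamma_ny_n$, and returns $K$ unit vectors $\psi_j$. It \emph{succeeds} if
\[
\max_k\min_{j,\pm}\|\phi_k\pm\psi_j\|\le\eps .
\]
The \emph{sample complexity} $N^*$ is the least $N$ for which some non-adaptive design and some estimator succeed with probability at least $1/2$ for every $\Phi\in\D$.

Constants $c,C>0$ may change from line to line and depend on all fixed parameters. Estimates are meant for large $d$, uniformly over dictionaries and unit vectors. An event is \emph{negligible} if its probability is at most $e^{-cSL}=p^{cS}$. This covers probabilities $e^{-cd}$, and also $e^{-cm}$ when $\alpha>0$. If an approximation holds outside a negligible event for every fixed tolerance, we can let the tolerance tend to zero so slowly that the exceptional probability stays below $p^{10}$.

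\section{Dictionary Learning from Sketches Alone}\label{sec:main}

\subsection{Testing for Atoms}

Rather than decode signals and update atoms, we test whether a given unit vector $u$ is close to an atom. Put $\gamma_0=\eps^2/2$ and fix $0<\gamma_1\le\gamma_0/16$. Call $u$ \emph{near} if $\|\Phi^Tu\|_\infty\ge1-\gamma_1$, and \emph{far} if $\|\Phi^Tu\|_\infty\le1-\gamma_0$. All three tests use the Gaussian design. They start from a normalized version of the compressed inner product of \cite{ST},
\[
T=\ip{\Gamma u}{z}/\|z\| .
\]

\emph{The moment test} is used for $m\le S$. It is based on
\begin{equation}\label{eq:X}
X=KS\,\frac{\|z\|^4(T^4-6T^2+3)}{m(m+1)(m+2)(m+3)} .
\end{equation}
Split the sketches into $Cd$ batches. Accept $u$ if in most batches the mean of $X$ is at least $1-\gamma_0/2$. Robust estimation of fourth moments over a net was used for independent component analysis in \cite{AY}.

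\emph{The thresholding test} is used for $0<\alpha<\alpha_*$. Let
\begin{equation}\label{eq:tau}
t=\min\Big\{1,\frac{1-\alpha}{2\alpha}\Big\},\qquad \tau=(1+t)\sqrt{2\alpha L},\qquad \Delta=p^{1+\alpha(t+3\gamma_1)^2}.
\end{equation}
Accept $u$ if in most of $Cd$ batches the frequency of $\{T\ge\tau\}$ is at least $Q(\tau)+\Delta/2$.

\emph{The residual test} is used for $\alpha>\alpha_*$. It first removes the interference of the other atoms. Call $x'\in\X$ \emph{$\delta$-regular} for $\Psi\in\D$ if
\[
\big|\,\|\Psi x'_J\|^2-|J|/S\,\big|\le\delta\quad\text{for all }J\subseteq\operatorname{supp}x' .
\]
Call it a \emph{$\delta$-fit} of $(\Gamma,z)$ in $\Psi$ if, in addition, $\|z-\Gamma\Psi x'\|\le(\sigma+\delta)\sqrt m$. Given a rough dictionary $\Psi$ and a sketch, draw a fresh $\tilde g\sim N(0,\Id_m)$ and set
\[
\Gamma_0=\Gamma(\Id-uu^T),\qquad \tilde\Gamma=\Gamma_0+\tilde gu^T .
\]
Let $\hat x$ minimize $\|z-\tilde\Gamma\Psi x'\|$ over the $\delta$-regular $x'$, and put
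\begin{equation}\label{eq:That}
\hat h=z-\tilde\Gamma\Psi\hat x,\qquad \hat T=\frac{\ip{\Gamma u}{\hat h}}{\|\hat h\|},\qquad
\hat\tau=(1-\gamma_0/4)\sqrt{2\alpha'L},\qquad \alpha'=\frac{\alpha V}{\sigma^2}.
\end{equation}
Accept $u$ if the frequency of $\{\hat T\ge\hat\tau\}$ is at least $p/12$. Hiding $\Gamma u$ from the decoder follows the idea of conditional randomization \cite{CFJL}.

\subsection{The Proposed Algorithm}\label{sec:alg}

\begin{enumerate}
\item If $\alpha>\alpha_*$, set half of the sketches aside. Search an operator-norm net of $\D$ for a rough dictionary $\Psi$ in which at least half of these sketches have a $\delta'$-fit.
\item Using the remaining sketches, apply the appropriate test to every point of a $\sqrt{2\gamma_1}$-net of the unit sphere. If $\alpha=0$ and $m>S$, keep $S$ rows of each sketch and use the moment test.
\item Return a maximal set of accepted points whose pairwise distances, up to sign, exceed $2\eps$.
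\end{enumerate}
The small constants $\delta'$ and $\delta$ are chosen in Lemmas~\ref{lem:rough} and~\ref{lem:res}.

\subsection{Computational Complexity}

The net in step 2 has $e^{O(d)}$ points, and the net in step 1 has $e^{O(dK)}$ points. The algorithm therefore establishes what the sketches determine, but it is not efficient. The lower bounds below apply regardless of running time.

\subsection{Sample Complexity Analysis}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:alpha} and \eqref{eq:regime}, and let $\lambda$ be given by \eqref{eq:lambda}.
\begin{enumerate}
\item[(a)] If $1\le m\le S$, then $N^*\asymp dK^2S^2/m^4$.
\item[(b)] If $m\ge S$ and $\alpha<\alpha_*$, then $N^*=d\,(K/S)^{\lambda(\alpha)+o(1)}$.
\item[(c)] If $\alpha>\alpha_*$, then $N^*\asymp dK/m$.
\end{enumerate}
In each case the algorithm of Section~\ref{sec:alg} attains the upper bound.
\end{theorem}

By (a), the dictionary can be learned from one number per signal. Halving $m$ in this range multiplies the rate by sixteen, compared with four for a covariance matrix. The lower bounds also show that no non-adaptive design improves on the rates of the Gaussian one.

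For a numerical example, take $S=\sqrt K$ and $\sigma^2=1/100$. Then $\alpha_*\approx0.215$ and $\lambda(\alpha_*)\approx1.57$. The sample complexity has order $d^4$ at $m=1$ and order $d^2$ at $m=S$. It is about $d^{1.79}$ just below $m_*$, and of order $d^{1.5}/\log d$ just above. For small $\sigma$, the exponent of $K/S$ falls from almost $2$ to $1$ at the threshold.

\begin{proof}[Proof Sketch]
Locating the atoms takes about $dK$ nats, so a lower bound follows from an upper bound on the information in one sketch. For $m\le S$ we expand the likelihood in spherical harmonics. For a random orthonormal basis the degrees one to three vanish, and this produces the factor $m^4$. For larger $m$ we average over the atoms that the signal does not use and take fractional moments. Competing supports with small overlap contribute $Kp^{\lambda(\alpha)}$. Those with large overlap contribute almost nothing as long as $\alpha<\alpha_*$.

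For the upper bounds in (a) and (b), a test for one direction costs $N^*/d$ sketches, and the union bound over the net costs a factor $d$. In (c) we show that a good fit of the sketch, even in a wrong dictionary, is a good fit of the signal, except with probability $e^{-cm}$. Hence $O(dK/m)$ sketches eliminate all dictionaries that miss many atoms. Subtracting the fit lowers the interference from $1+\sigma^2$ to $\sigma^2$, which is enough to expose every atom.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have found the sample complexity of dictionary learning from sketches for $m=O(S\log(K/S))$, away from the critical value $\alpha_*$. The result is sharp up to constants in the two outer regimes and has the exact exponent in between.

Several questions remain. We do not know which of these rates can be attained in polynomial time, or whether sensing matrices that depend on earlier sketches can beat them. The constants $\alpha_*$ and $\lambda(\alpha)$ are specific to equally sized coefficients, and other coefficient laws may give a different diagram. We have also kept the accuracy $\eps$ fixed.

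\appendix

\section{Exact Statement and Proof of Theorem~\ref{thm:main}}

The following version implies Theorem~\ref{thm:main}. Its lower bound excludes even weak recovery of a constant fraction of the atoms.

\begin{theorem}\label{thm:exact}
Fix $\eta\in(0,1/2)$ and $\zeta>0$. In the cases (a), (b), (c) define $(N_-,N_+)$, respectively, as
\[
\Big(\frac{c\,dK^2S^2}{m^4},\frac{C\,dK^2S^2}{m^4}\Big),\qquad
\big(dp^{-\lambda(\alpha)+\zeta},\,dp^{-\lambda(\alpha)-\zeta}\big),\qquad
\Big(\frac{c\,dK}m,\frac{C\,dK}m\Big).
\]
For suitable constants and large $d$, the following hold.
\begin{enumerate}
\item[(i)] If $N\ge N_+$, the algorithm succeeds with probability $1-o(1)$, uniformly in $\Phi\in\D$.
\item[(ii)] If $N\le N_-$, then for every non-adaptive design and every estimator there is $\Phi\in\D$ such that, with probability at least $9/10$, fewer than $\eta d$ indices $k\le d$ satisfy $\max_j|\ip{\phi_k}{\psi_j}|\ge\eta$.
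\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We may decrease $\eps$, so assume $\eps\le1/4$. In case (c) we have $\alpha'>1/(\sigma^2\log(1+\sigma^{-2}))>1$, so we may also assume
\begin{equation}\label{eq:smalleps}
(1-\gamma_0/4)^2\alpha'>1 .
\end{equation}
The net point closest to an atom is near. Suppose that these $K$ points are accepted and that all far net points are rejected. Then every accepted point is within $\eps$ of an atom, up to sign. Different atoms are at distance at least $\sqrt{2-2\mu}>4\eps$, up to sign. So step 3 keeps exactly one point per atom, and the algorithm succeeds.

In case (a), Lemma~\ref{lem:mom} and Chebyshev's inequality show that a batch of $CK^2S^2/m^4$ sketches classifies a near or far $u$ correctly with probability at least $2/3$. By Hoeffding's inequality, the majority of $Cd$ batches is correct at all such net points with probability $1-o(1)$. Taking $m=S$ also settles (b) for $\alpha=0$.

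In case (b) with $\alpha>0$ we use Lemma~\ref{lem:thr}. We have $Q(\tau)=p^{\alpha(1+t)^2+o(1)}$ and $\alpha(1+t)^2\le1+\alpha t^2$, so $\Delta\le Q(\tau)$. By Chebyshev's inequality, batches of size $CQ(\tau)/\Delta^2$ suffice. As $\gamma_1\to0$, the exponent of $1/p$ in this size tends to
\[
2+2\alpha t^2-\alpha(1+t)^2=\lambda(\alpha).
\]
We fix $\gamma_1$ small in terms of $\zeta$ and conclude as in (a).

In case (c), Lemma~\ref{lem:rough} supplies the rough dictionary that Lemma~\ref{lem:res} requires. Use $n=CdK/m$ new sketches. A far point is accepted with probability at most $(12e\,p^c)^{np/12}\le e^{-c'npL}$. Since $npL$ is a large multiple of $d$, a union bound over the net applies. Each of the $K$ required near points is rejected with probability at most $e^{-np/48}$. This is $o(1/K)$ because $np\asymp d/L$.
\end{proof}

\begin{proof}[Proof of (ii)]
We draw $\Phi$ at random. In (b) and (c) the atoms are independent and uniform on the sphere. In (a) the first $d$ atoms form a Haar orthogonal matrix $U$, and the others are independent and uniform. Any two atoms violate the coherence bound with probability at most $2e^{-d\mu^2/2}\le2K^{-9/2}$. The standard bound on the norm of a Gaussian matrix gives $\|\Phi\|^2\le1+(4+o(1))K/d\le B$ with probability $1-o(1)$. Thus $\P(\Phi\in\D)\to1$.

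Let $\mathcal W$ be the event that at least $\eta d$ indices $k\le d$ satisfy $\max_j|\ip{\phi_k}{\psi_j}|\ge\eta$. Given at most $d/2$ of the first $d$ atoms, any other one of them is uniform on the unit sphere of a space of dimension at least $d/2$. So for a fixed output,
\[
\P(\mathcal W)\le2^d\big(2Ke^{-\eta^2d/4}\big)^{\lceil\eta d\rceil}\le e^{-cd^2}.
\]
We will condition on side information that is independent of the first $d$ atoms and includes the design. Suppose that the sketches are then independent given $\Phi$, and that each has mutual information at most $\iota$ with $\Phi$. Fano's inequality gives, for any estimator,
\[
\P(\mathcal W)\le(N\iota+\log2)/(cd^2).
\]
As $K\asymp d$, it remains to show that $\iota$ is at most $Cm^4/(dS^2)$, $Kp^{\lambda(\alpha)-o(1)}$ and $Cm$ in the three cases. Enlarging and orthogonalizing the rows loses no information, so we assume $\Gamma\Gamma^T=d\,\Id_m$.

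In (b) and (c) we reveal only the design. Then $z=Ax+\Gamma r$, where $A=\Gamma\Phi$ and $\Gamma r\sim N(0,\sigma^2\Id_m)$. Case (b) is Lemma~\ref{lem:infob}. In case (c), $\E\|Ax\|^2=m$, and the capacity of the Gaussian channel gives $\iota\le\frac m2\log(1+\sigma^{-2})$.

In (a) we also reveal the last $K-d$ atoms and their coefficients. What remains of a signal is $y'=\sqrt{s/S}\,U\omega+r$. Here $s\le S$ is known, and $\omega$ is a uniformly random vector in $\R^d$ with $s$ non-zero entries $\pm1/\sqrt s$. If $s=0$, the sketch carries no information. Otherwise we reveal $R=\|y'\|$, which is independent of $(U,\omega)$ given $s$. All $N$ values of $R$ are at most $1+2\sigma$, except with probability $Ne^{-d/2}=o(1)$. Given $U,\omega,R$, the direction $v=y'/R$ has density proportional to $e^{h\ip v{U\omega}}$ with $h=dR\sqrt{s/S}/\sigma^2$. Lemma~\ref{lem:infoa} now bounds $\iota$.
\end{proof}

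\section{Technicalities}

We use one elementary inequality twice. If $\xi\in\{0,\pm1\}^n$ is uniform among the vectors with $s$ non-zero entries, Maclaurin's inequality gives
\begin{equation}\label{eq:mgf}
\E e^{\ip a\xi}\le\Big(\frac1n\sum_k\cosh a_k\Big)^s\le\exp\Big(\frac sn\sum_k(\cosh a_k-1)\Big).
\end{equation}

\subsection{The Information in One Sketch}

\begin{lemma}[Few Measurements]\label{lem:infoa}
Let $1\le s,m\le S$ and $0<h\le C_0d\sqrt{s/S}$. Let $U$ be Haar orthogonal, and let $\omega$ be an independent uniform vector with $s$ non-zero entries $\pm1/\sqrt s$. Given both, let $v$ have density proportional to $e^{h\ip v{U\omega}}$ on the unit sphere. Then every fixed orthogonal projection $P$ of rank $m$ satisfies $\MI(U;Pv)\le Cm^4/(dS^2)$.
\end{lemma}

\begin{proof}
We recall some classical facts, see \cite{AH}. The space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ is irreducible under $O(d)$ and has dimension $D_\ell\ge\binom{d+\ell-2}\ell$. Its reproducing kernel is $D_\ell G_\ell(\ip\cdot\cdot)$, where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. Laplace's formula states that $G_\ell(\theta)=\E(\theta+i\sqrt{1-\theta^2}\,Y)^\ell$, with $Y$ a coordinate of a uniform unit vector in $\R^{d-1}$. Finally,
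\begin{equation}\label{eq:plane}
e^{h\theta}=Z(h)\sum_{\ell\ge0}D_\ell\beta_\ell(h)G_\ell(\theta),\qquad
\beta_\ell=\frac{\mathsf I_{d/2-1+\ell}}{\mathsf I_{d/2-1}},\qquad \log Z(h)=\int_0^h\beta_1,
\end{equation}
where $\mathsf I_\nu$ is the modified Bessel function. Amos \cite{Amos} proved that, for $\nu\ge0$ and $h>0$,
\[
\frac h{\nu+1+\sqrt{h^2+(\nu+1)^2}}\le\frac{\mathsf I_{\nu+1}(h)}{\mathsf I_\nu(h)}\le\frac h{\nu+\sqrt{h^2+\nu^2}} .
\]
For all $h>0$ this implies
\begin{equation}\label{eq:amos}
\frac h{d+2\ell+h^2/d}\le\frac{\beta_{\ell+1}(h)}{\beta_\ell(h)}\le\frac h{\sqrt{h^2+d^2/16}} .
\end{equation}

\emph{Step 1: the second moment of the likelihood ratio.} Let $\theta=\ip\omega{\omega'}$ for an independent copy $\omega'$, and put $b_\ell=\E G_\ell(\theta)\ge0$. Let $f_U$ be the density of $v$ given $U$, relative to the uniform law. By \eqref{eq:plane}, its component in $\mathcal H_\ell$ has squared norm $D_\ell\beta_\ell(h)^2b_\ell$.

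The corresponding likelihood ratio of $Pv$ is $\Pi f_U$, where $\Pi$ is the orthogonal projection that averages over the group $O(d-m)$ acting on $\ker P$. The invariant polynomials are freely generated by $m$ linear forms and $\|\cdot\|^2$. So $\Pi$ has rank $\binom{m+\ell-1}\ell$ on $\mathcal H_\ell$. Jensen's inequality and Schur's lemma give
\[
e^{\MI(U;Pv)}\le\E\|\Pi f_U\|_{L^2}^2=\sum_\ell\binom{m+\ell-1}\ell\beta_\ell(h)^2b_\ell .
\]
Let $W$ have the Gamma law with shape $m$, so that $\E W^\ell/\ell!=\binom{m+\ell-1}\ell$. By \eqref{eq:amos}, $\beta_\ell(h)^2\le q^\ell$ for some $q\le\min\{q_0,Cs/S\}$, where $q_0<1$ is constant. Hence
\begin{equation}\label{eq:F}
e^{\MI(U;Pv)}\le\E F(qW),\qquad F(t):=\sum_\ell b_\ell t^\ell/\ell! .
\end{equation}

\emph{Step 2: two bounds on $F$.} We have $\theta=0$ unless the two supports meet. So Laplace's formula gives, for all $t\ge0$,
\begin{equation}\label{eq:Fcrude}
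F(t)\le\E e^{t\theta}\le1+s^2e^t/d .
\end{equation}
For $t\le d/4$, \eqref{eq:amos} gives
\[
D_\ell\beta_\ell(2t)\ge\frac{(2t)^\ell}{\ell!}\prod_{i=0}^{\ell-1}\frac{d-1+i}{5d/4+2i}\ge\frac{t^\ell}{\ell!},
\qquad \log Z(2t)\ge\frac{2t^2}d-\frac{4t^4}{d^3}.
\]
Thus $F(t)\le\E e^{2t\theta}/Z(2t)$ by \eqref{eq:plane}. By \eqref{eq:mgf}, $\log\E e^{2t\theta}\le\frac{s^2}d(\cosh(2t/s)-1)$. The quadratic terms cancel. So for every constant $C_1$ there is $C$ with
\begin{equation}\label{eq:Ffine}
\log F(t)\le Ct^4/(ds^2)\qquad(0\le t\le C_1s).
\end{equation}

\emph{Step 3: averaging over $W$.} As $m\le S$ and $q_0<1$, a Chernoff bound gives a constant $C_2$ with $\E[e^{q_0W};W>C_2S]\le e^{-S}$. By \eqref{eq:Fcrude} and \eqref{eq:Ffine},
\[
\E F(qW)\le\E e^{H}+\frac{S^2e^{-S}}d,\qquad H:=\frac{CW^4}{dS^2}\mathbf 1_{\{W\le C_2S\}} .
\]
Since $S=o(d)$, we have $H\le W/4$. On $\{W>8m\}$ we use $e^H\le1+He^H$, together with
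\[
\E[W^4e^{W/4};W>8m]\le Ce^{-m}\E e^{W/2}=C(2/e)^m .
\]
This yields $\E F(qW)\le\exp(Cm^4/(dS^2))+C/(dS^2)$, and the claim follows from \eqref{eq:F}.
\end{proof}

\begin{lemma}[Below the Threshold]\label{lem:infob}
Let $\alpha<\alpha_*$ and $\Gamma\Gamma^T=d\,\Id_m$. If the atoms are independent and uniform on the sphere, then $\MI(\Phi;z)\le Kp^{\lambda(\alpha)-o(1)}$.
\end{lemma}

\begin{proof}
The columns of $A=\Gamma\Phi$ are independent. As in \cite{DF}, their density is at most $\kappa\varphi_1$ with $\kappa=d/(d-m-3)$. Indeed, for even $m$ the ratio of the two densities at $a$ is
\[
\prod_{i=1}^{m/2}(1-2i/d)\cdot(1-\|a\|^2/d)_+^{(d-m-2)/2}e^{\|a\|^2/2}.
\]
Put $G(s)=-\frac12\int_0^s\log(1-u/d)\,du$. The product over $i$ is at most $e^{-G(m)}$. The remaining factor is largest at $\|a\|^2=m+2$, where it equals $e^{G(m+2)}$. So the ratio is at most $d/(d-m-2)$. Odd $m$ follows by taking a marginal.

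We have
\[
\MI(\Phi;z)\le\E\log\frac{\E_{x'}\varphi_{\sigma^2}(z-Ax')}{\varphi_V(z)},
\]
with $x'$ uniform on $\X$. By Jensen's inequality, we may average inside the logarithm over the columns outside the true support $I$. The support of $x'$ meets $I$ in a given set $J$ with probability at most $p^{|J|}$. Therefore
\begin{equation}\label{eq:jensen}
\MI(\Phi;z)\le S\log\kappa+\E\log\sum_{J\subseteq I}\sum_{s\in\{\pm1\}^J}(p/2)^{|J|}\Lambda_{J,s},
\qquad
\Lambda_{J,s}=\frac{\varphi_{V-|J|/S}(z-A_Js/\sqrt S)}{\varphi_V(z)} .
\end{equation}

We bound the sum by fractional moments, in the manner of \cite{Gal}. Let $0<t\le1$, $j=|J|$ and $u=j/(SV)$. Suppose first that the columns are Gaussian. Then $\Lambda_{J,\xi_J}$ is the density of $(A_J,z)$ relative to the product of its marginals. By H\"older's inequality and sign symmetry under that product law, $\E\Lambda_{J,s}^t\le\E\Lambda_{J,\xi_J}^t$. Moreover, $\log\Lambda_{J,\xi_J}$ is a sum of $m$ independent information densities of Gaussian pairs with squared correlation $u$. Each has the law of $-\frac12\log(1-u)+\frac{\sqrt u}2(g_1^2-g_2^2)$, with independent standard Gaussians $g_1,g_2$. For the actual columns we obtain
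\[
\E\Lambda_{J,s}^t\le\kappa^SM_j(t),\qquad M_j(t)=(1-u)^{-mt/2}(1-t^2u)^{-m/2}.
\]

Fix $\delta\in(0,1)$. Split the sum in \eqref{eq:jensen} as $Z_0+Z_1$, according to $j\le\delta S$ or $j>\delta S$. The empty set contributes $1$, so $\log(Z_0+Z_1)\le\log Z_0+\log(1+Z_1)$. Put $\alpha_d=m/(2VSL)$, which tends to $\alpha$.

For $j\le\delta S$ we have $M_j(t)\le p^{-j\alpha_dt(1+t)/(1-\delta)}$. Subadditivity of $a\mapsto a^t$ and the binomial theorem give
\[
\E\log Z_0\le\frac1t\log\E Z_0^t\le\frac St\Big(\log\kappa+2p^{\,t-\alpha_dt(1+t)/(1-\delta)}\Big).
\]

For all $j$, convexity of $a\mapsto-\log(1-a/V)$ on $[0,1]$ gives $M_j(t)\le p^{-jt(1+t)\alpha_d/\alpha_*}$. Choose $t_1\in(0,1]$ with $(1+t_1)\alpha<\alpha_*$. Then
\[
\E\log(1+Z_1)\le t_1^{-1}\E Z_1^{t_1}\le t_1^{-1}(3\kappa)^Sp^{c\delta S}=o(p^2).
\]

Finally, $S\log\kappa=O(Sm/d)=O(Kp^2L)$ and $\lambda(\alpha)\le2$. Take for $t$ the maximizer in \eqref{eq:lambda}, use $S=Kp$, and let $\delta\to0$.
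\end{proof}

\subsection{The Moment and Thresholding Tests}

From now on the design is Gaussian. For a unit vector $u$ we write
\[
a=\Phi^Tu,\qquad w=\sqrt S\ip uy,\qquad \varrho=\ip uy/\|y\| .
\]
Decomposing $u$ along $y$ shows that
\begin{equation}\label{eq:Tlaw}
\|z\|=\|y\|\chi,\qquad T=\varrho\chi+\sqrt{1-\varrho^2}\,g,
\end{equation}
where $y$, $\chi^2\sim\chi_m^2$ and $g\sim N(0,1)$ are independent. We also put $b=1-\gamma_0$ and $b'=1-\gamma_0/2$.

\begin{lemma}[Tails]\label{lem:tail}
We have $\E w^2\le Cp$ and $\E w^4=p\|a\|_4^4+O(p^2)$. Given $\xi_k=\pm1$, the variable $w$ has mean $\pm a_k$ and variance $O(p)$. If $\|a\|_\infty\le\beta$ with $\beta\in[1/2,1]$, then $\P(|w|\ge s)\le Cp^{s/\beta}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The variable $w$ is the sum of $\ip a\xi$ and an independent Gaussian of variance $S\sigma^2/d=O(p)$. The moments follow by expansion, since $\|a\|^2\le B$. Next, $\cosh(La_k/\beta)-1\le a_k^2/(\beta^2p)$. So \eqref{eq:mgf} and $pL^2\to0$ give $\E e^{\pm Lw/\beta}\le C$. Markov's inequality gives the tail bound.
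\end{proof}

\begin{lemma}[Moment Test]\label{lem:mom}
For $m\le S$, the statistic \eqref{eq:X} satisfies $\E X^2\le CK^2S^2/m^4$. Its mean is at least $1-\gamma_0/4-o(1)$ for near $u$, and at most $1-\gamma_0+o(1)$ for far $u$.
\end{lemma}

\begin{proof}
Let $H_4(s)=s^4-6s^2+3$. By \eqref{eq:Tlaw}, $\E[H_4(T)\mid y,\chi]=\varrho^4H_4(\chi)$. The moments of $\chi_m^2$ give $\E\chi^4H_4(\chi)=m(m+1)(m+2)(m+3)$. So, by Lemma~\ref{lem:tail},
\[
\E X=KS\,\E\ip uy^4=\|a\|_4^4+O(p).
\]
The same lemma gives $\E w^8\le C$, and therefore
\[
\frac{\E X^2}{K^2S^2}\le\frac C{m^8}\E\big[\|y\|^8\chi^8(1+g^8+\varrho^8\chi^8)\big]\le C(m^{-4}+S^{-4}).
\]
For near $u$ we have $\|a\|_4^4\ge1-4\gamma_1$. For any $u$, at most $B/\sqrt\mu$ indices satisfy $a_k^2\ge\sqrt\mu$. By Gershgorin's theorem, the sum of $a_k^2$ over these indices is at most $1+B\sqrt\mu$. Thus $\|a\|_4^4\le\|a\|_\infty^2+2B\sqrt\mu$, which settles the far case.
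\end{proof}

\begin{lemma}[Thresholding Test]\label{lem:thr}
Let $0<\alpha<1$, let $t,\tau,\Delta$ be as in \eqref{eq:tau}, and let $\gamma_1$ be small enough. Then $\P(T\ge\tau)-Q(\tau)$ is at least $\Delta$ for near $u$, and at most $\Delta/4$ for far $u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coll}(i) below and Gaussian concentration, there is an event $\mathcal G$ of probability at least $1-p^{10}$ on which $\|y\|^2=V+o(1)$ and $\chi^2=(1+o(1))m$. We define it through $\|y\|$ and $\chi$ only. On $\mathcal G$ we have $\varrho\chi=(1+o(1))w\sqrt{2\alpha L}$ and $\varrho^2\le w^2/S$.

On $\mathcal G\cap\{|w|\le1/L\}$, Taylor's formula gives
\[
\P(T\ge\tau\mid y,\chi)=Q\Big(\frac{\tau-\varrho\chi}{\sqrt{1-\varrho^2}}\Big)=Q(\tau)-Q'(\tau)\varrho\chi+O(L^2w^2Q(\tau)).
\]
Here we used that $|Q'|\le C\tau Q(\tau)$ and $|Q''|\le C\tau^2Q(\tau)$ within distance $O(1/\tau)$ of $\tau$. The linear term is odd in $y$ and averages to zero. Since $\E w^2\le Cp$ and $\P(|w|>1/L)\le CL^2p$, we get
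\begin{equation}\label{eq:excess}
\P(T\ge\tau)-Q(\tau)=\P(T\ge\tau,\ |w|>1/L,\ \mathcal G)+O\big(p^{1+\alpha(1+t)^2-o(1)}\big).
\end{equation}

For near $u$, Lemma~\ref{lem:tail} gives $\P(1-2\gamma_1\le w\le2)\ge p/4$. So the probability on the right of \eqref{eq:excess} is at least $p^{1+\alpha(t+2\gamma_1)^2+o(1)}$. This proves the first claim.

Now let $u$ be far. On $\mathcal G$ we have $\P(T\ge\tau\mid y,\chi)\le p^{\alpha(1+t-s)_+^2}$ with $s=(1+o(1))|w|$. The range $1/L<|w|\le b'$ therefore contributes at most $p^{1+\alpha(t+\gamma_0/2)^2-o(1)}$. For $|w|>b'$ we use $(1+t-s)_+^2\ge t^2-2t(s-1)$ and $2\alpha t\le1-\alpha$. This range contributes at most
\[
p^{\alpha t^2-o(1)}\,\E\big[p^{-(|w|-b')};|w|>b'\big]\le p^{\alpha t^2+b'/b-o(1)},
\]
where we integrated the tail bound $Cp^{s/b}$ and used $1/b>1$. Altogether, \eqref{eq:excess} is at most $p^{1+\alpha t^2+c}$, with $c>0$ independent of $\gamma_1$. For small $\gamma_1$ this is $o(\Delta)$.
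\end{proof}

\subsection{Decoding in a Wrong Dictionary}

\begin{lemma}[Few Collisions]\label{lem:coll}
Fix $\delta>0$ and $\beta\in[1/2,1]$. Let $\Phi,\Psi\in\D$, and let $M=\Psi^T\Phi$ have columns $M_k$. Put $f(v)=\sum_j(|v_j|-\beta)_+^2$. Outside a negligible event:
\begin{enumerate}
\item[(i)] $x$ is $\delta$-regular for $\Phi$;
\item[(ii)] $f(M\xi)\le\sum_{k\in I}f(M_k)+\delta S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1/4)$. Reveal the signed elements of $I$ one at a time, in random order. Suppose that at each step at most $C_\eta S$ indices, determined by the past, are declared bad. The next index is then bad with conditional probability at most $2C_\eta p$. So more than $\eta S$ bad steps occur with probability at most $2^S(2C_\eta p)^{\eta S}$. This is negligible even after multiplication by $2^S$.

(i) Fix one of the $2^S$ sets of steps, and let $J$ be the indices drawn at these steps. Maintain the sum $v$ of those $\xi_k\phi_k$, $k\in J$, that were not bad when drawn. Declare $k$ bad if $|\ip{\phi_k}v|>\eta$. Since $\|v\|^2\le BS$, at most $B^2S/\eta^2$ indices are bad. If there are at most $\eta S$ bad steps, then at the end
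\[
\big|\|v\|^2-|J|\big|\le3\eta S,\qquad \|\Phi\xi_J-v\|^2\le B\eta S .
\]
Hence $|\|\Phi\xi_J\|^2-|J||\le(3\eta+2B\sqrt\eta)S\le\delta S$.

(ii) Maintain the sum $v$ of those $\xi_kM_k$ that were not bad when drawn. Then $\|v\|^2\le B^2S$, so $H=\{j:|v_j|>\eta\}$ has at most $B^2S/\eta^2$ elements. Declare $k$ bad if
\[
\sum_{j\in H}M_{jk}^2>\eta\qquad\text{or}\qquad|\ip{\nabla f(v)}{M_k}|>\eta .
\]
Rows and columns of $M$ have squared norm at most $B$. Also $\|M\|\le B$ and $\|\nabla f(v)\|\le2\|v\|$. So at most $C_\eta S$ indices are bad.

Consider a step that is not bad. The gradient of $f$ is $2$-Lipschitz, and $\nabla f(v)$ is supported in $H$. So the coordinates in $H$ increase $f$ by at most $2\eta$. The other coordinates add at most $\sum_j(|M_{jk}|+\eta-\beta)_+^2$. This sum has at most $16B$ non-zero terms, so it is at most $f(M_k)+32B\eta$. Finally, restoring $\eta S$ bad steps moves $v$ by at most $B\sqrt{\eta S}$, and changes $f$ by at most $2B^2\sqrt\eta S$. A small $\eta$ gives the claim.
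\end{proof}

\begin{lemma}[No False Fits]\label{lem:fit}
Let $\alpha>\alpha_*$. For every $\eta>0$ there is $\delta\in(0,1)$ such that, for any fixed $\Phi,\Psi\in\D$ and outside a negligible event, every $\delta$-fit $x'$ of $(\Gamma,\Gamma y)$ in $\Psi$ satisfies $\|\Phi x-\Psi x'\|\le\eta$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\delta$. There are $e^{O(SL)}=e^{o(d)}$ pairs $(x',J)$ with $J\subseteq\operatorname{supp}x'$. Outside a negligible event we have, for all of them,
\begin{equation}\label{eq:good}
\begin{gathered}
\big|\|\Phi x\|^2-1\big|,\ \ \big|\|r\|^2-\sigma^2\big|,\ \ |\ip r{\Phi x}|,\ \ |\ip r{\Psi x'_J}|\ \le\ \delta,\\
\ip{\Phi x}{\Psi x'_J}\le|J|/S+\delta .
\end{gathered}
\end{equation}
The first line follows from Lemma~\ref{lem:coll}(i) and a Gaussian union bound. For the second, apply Lemma~\ref{lem:coll}(ii) with $\beta=1$ and tolerance $\delta^2$. Then $f(M_k)=0$, so $\sum_j(|(M\xi)_j|-1)_+^2\le\delta^2S$, and the Cauchy-Schwarz inequality applies.

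Fix such a signal, so that only $\Gamma$ is random. The set $H=\{j:\sqrt S|\ip{\psi_j}y|>\delta\}$ has at most $CS/\delta^2=o(m)$ elements. For a $\delta$-regular $x'$ put
\[
J=H\cap\operatorname{supp}x',\qquad\theta=1-|J|/S,\qquad v=y-\Psi x'_J,\qquad v'=\Psi(x'-x'_J).
\]
Then $y-\Psi x'=v-v'$. Regularity, \eqref{eq:good} and the definition of $H$ give
\[
\|v\|^2\ge\sigma^2+\theta-C\delta,\qquad|\ip v{v'}|\le C\delta,\qquad\|v'\|^2\le\theta+\delta .
\]
There are at most $3^{|H|}=e^{o(m)}$ vectors $v$, and $e^{O(m)}$ vectors $v'$. So, outside a negligible event, all of them satisfy
\begin{equation}\label{eq:JL}
\|\Gamma v\|\ge(1-\delta)\sqrt m\|v\|,\qquad\|\Gamma v'\|\le C\sqrt m\|v'\| .
\end{equation}

\emph{Candidates with $\theta\ge\sqrt\delta$.} Write $v'=\kappa v+v''$ with $v''\perp v$ and $|\kappa|\le C\delta$. Let $\vartheta$ be the angle between the independent Gaussian vectors $\Gamma v$ and $\Gamma v''$, with $\vartheta=\pi/2$ if $v''=0$. Then $\|\Gamma(v-v')\|\ge(1-C\delta)\|\Gamma v\|\sin\vartheta$. Under \eqref{eq:JL}, a fit therefore forces
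\[
\sin^2\vartheta\le(1+C\delta)\,\sigma^2/(\sigma^2+\theta).
\]
If $v''\ne0$, then $\sin^2\vartheta$ has the Beta law with parameters $(m-1)/2$ and $1/2$. In either case $\P(\sin^2\vartheta\le s)\le s^{(m-1)/2}$. By concavity, $\log(1+\theta/\sigma^2)\ge\theta\log(1+\sigma^{-2})$. So the displayed event has probability at most
\[
\exp\big(-SL(\theta\alpha/\alpha_*-C\delta-o(1))\big).
\]
The number of candidates with a given $\theta$ is at most $3^{|H|}2^S\binom K{\theta S}\le e^{(\theta+o(1))SL}$. Choose $\delta$ so small that $\sqrt\delta(\alpha/\alpha_*-1)>2C\delta$. Then the union over all these candidates is negligible.

\emph{Candidates with $\theta<\sqrt\delta$.} Here $\|v'\|\le C\delta^{1/4}$. For a fit, \eqref{eq:JL} gives $\|v\|\le\sigma+C\delta^{1/4}$, and hence $\|y-\Psi x'\|\le\sigma+C\delta^{1/4}$. By \eqref{eq:good},
\[
\|\Phi x-\Psi x'\|^2=\|y-\Psi x'\|^2-\|r\|^2-2\ip r{\Phi x-\Psi x'}\le C\delta^{1/4}.
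\]
This is at most $\eta^2$ for small $\delta$.
\end{proof}

\begin{lemma}[Rough Dictionary]\label{lem:rough}
Let $\alpha>\alpha_*$ and $\zeta\in(0,1/4)$. For suitable $\delta'$ and $n\ge CdK/m$ sketches, step 1 returns, with probability $1-o(1)$, a dictionary $\Psi\in\D$ with $\|\Psi-\Phi\|_F^2\le10\zeta K$, up to the order and signs of its columns.
\end{lemma}

\begin{proof}
Take $\eta$ small in terms of $\zeta$, and let $\delta'$ be the constant that Lemma~\ref{lem:fit} gives for $\eta$. Let $\mathcal N\subseteq\D$ be an operator-norm net of radius $\delta'/(4\sqrt B)$ with $|\mathcal N|\le e^{CdK}$.

Consider the net point closest to $\Phi$. With probability $1-o(1)$, the true $x$ is $\delta'/2$-regular for $\Phi$ and is a $\delta'$-fit in this net point. By Markov's inequality, the search finds some dictionary with probability $1-o(1)$.

Now fix any $\Psi\in\mathcal N$. Call $k$ \emph{matched} if $|\ip{\phi_k}{\psi_j}|>1-\zeta$ for some $j$. By incoherence this $j$ is unique, and different $k$ have different $j$. Use Lemma~\ref{lem:coll} with $\beta=1-\zeta$ and tolerance $\eta$. Then $f(M_k)\le\zeta^2$ for matched $k$, and $f(M_k)=0$ otherwise.

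Outside a negligible event, any $\delta'$-fit $x'$ satisfies $\ip{\Phi x}{\Psi x'}\ge1-C\eta$, by Lemma~\ref{lem:fit}. So the mean of $|(M\xi)_j|$ over $j\in\operatorname{supp}x'$ is at least $1-C\eta$. Jensen's inequality then gives
\[
S(\zeta-C\eta)^2\le f(M\xi)\le\zeta^2\,\#\{k\in I\text{ matched}\}+\eta S .
\]
For small $\eta$, it follows that $I$ contains at most $\zeta S$ unmatched indices.

Two union bounds finish the proof. First, with probability at least $1-|\mathcal N|2^ne^{-cSLn}=1-o(1)$, every $\Psi\in\mathcal N$ has fewer than $n/4$ sketches in its negligible event. Second, for a set $E$ of at least $2\zeta K$ indices, Hoeffding's inequality gives $\P(|I\cap E|\le\zeta S)\le e^{-2\zeta^2S}$. So with probability at least $1-2^{K+n}e^{-\zeta^2Sn/2}$, every such $E$ has $|I\cap E|\le\zeta S$ for fewer than $n/4$ signals. This probability is $1-o(1)$, because $S\to\infty$ and $Sn\ge cdK/L$.

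On both events, a dictionary that fits half of the sketches leaves fewer than $2\zeta K$ atoms unmatched. After reordering and signing its columns, $\|\Psi-\Phi\|_F^2\le2\zeta K+4\cdot2\zeta K$.
\end{proof}

\begin{lemma}[Residual Test]\label{lem:res}
Let $\alpha>\alpha_*$ and assume \eqref{eq:smalleps}. There are $\delta,\zeta,c>0$ with the following property. If $\Psi\in\D$ is fixed and $\|\Psi-\Phi\|_F^2\le10\zeta K$, up to order and signs, then $\P(\hat T\ge\hat\tau)$ is at least $p/6$ for near $u$, and at most $p^{1+c}$ for far $u$.
\end{lemma}

\begin{proof}
Let $\eta$ be small in terms of $\gamma_0$. Take $\delta$ from Lemma~\ref{lem:fit} and put $\zeta=\delta^2/160$. The order and signs of the columns of $\Psi$ do not affect the test, so we assume that they are aligned with $\Phi$.

\emph{The conditional law of $\hat T$.} Put $g=\Gamma u$, $s=\ip uy=w/\sqrt S$ and
\[
h=z-\Gamma_0\Phi x=sg+\Gamma_0r .
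\]
Given $(x,\ip ur,\Gamma_0,\tilde g)$, the vectors $g$ and $\Gamma_0r$ are independent centered Gaussians. Their covariances are $\Id$ and $\Sigma=\sigma^2\Gamma_0\Gamma_0^T/d$. Now condition on $h$ as well. This determines $z$, $\tilde\Gamma$ and hence $\hat h$. It leaves $g$ Gaussian, with mean $s(\Sigma+s^2\Id)^{-1}h$ and covariance at most $\Id$. So $\hat T$ is conditionally Gaussian with variance at most one.

Outside an event of probability $p^{10}$, whenever $|w|\le2$ we have $\|\Sigma-\sigma^2\Id\|=o(1)$ and $\|h\|=(\sigma+o(1))\sqrt m$. The conditional mean of $\hat T$ is then
\begin{equation}\label{eq:mean}
w\sqrt{2\alpha'L}\,\big(\cos\angle(h,\hat h)+o(1)\big).
\end{equation}

\emph{Far vectors.} Split into the ranges $|w|\le1/L$, $1/L<|w|\le b'$ and $|w|>b'$. Lemma~\ref{lem:tail} and \eqref{eq:mean} give
\[
\P(\hat T\ge\hat\tau)\le p^{\alpha'(1-\gamma_0/4)^2-o(1)}+p^{1+\alpha'\gamma_0^2/16-o(1)}+Cp^{b'/b}+p^{10}\le p^{1+c}.
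\]

\emph{Near vectors.} Choose $k$ with $|a_k|\ge1-\gamma_1$, and condition on $\xi_k=\operatorname{sign}a_k$. This event has probability $p/2$, and given it, $w-|a_k|\to0$ in probability.

We can generate $x$ from an unconditioned $\tilde x$ by resetting the sign at $k$, or by replacing a random support element with $k$. Then $\|x-\tilde x\|\le2/\sqrt S$. With $\tilde y=\Phi\tilde x+r$, the pair $(\tilde\Gamma,\tilde\Gamma\tilde y)$ is an ordinary Gaussian sketch. The difference
\[
z-\tilde\Gamma\tilde y=\tilde\Gamma\Phi(x-\tilde x)+s(g-\tilde g)
\]
has norm $o(\sqrt m)$ in probability.

We have $\E\|(\Phi-\Psi)\tilde x\|^2\le10\zeta=\delta^2/16$. By Markov's inequality and Lemma~\ref{lem:coll}(i), with probability at least $3/4-o(1)$ the vector $\tilde x$ is $\delta$-regular for $\Psi$ and
\[
\|z-\tilde\Gamma\Psi\tilde x\|\le(\sigma+\delta/2+o(1))\sqrt m .
\]
Up to a further $o(1)$ in probability, the minimizer $\hat x$ is then a $\delta$-fit of $(\tilde\Gamma,\tilde\Gamma\tilde y)$, and Lemma~\ref{lem:fit} gives $\|\Phi\tilde x-\Psi\hat x\|\le\eta$. A union bound over the $e^{O(m)}$ elements of $\X$ gives $\|\tilde\Gamma(\Phi\tilde x-\Psi\hat x)\|\le C\eta\sqrt m$, with $C$ independent of $\eta$. Since
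\[
\hat h-h=\tilde\Gamma(\Phi x-\Psi\hat x)-\ip u{\Phi x}\tilde g,
\]
we obtain $\cos\angle(h,\hat h)\ge1-C\eta$. For small $\eta$, the mean \eqref{eq:mean} therefore exceeds $\hat\tau$ with probability at least $3/4-o(1)$. Hence
\[
\P(\hat T\ge\hat\tau)\ge\frac p2\Big(\frac34-o(1)\Big)\frac12\ge\frac p6 .\qedhere
\]
\end{proof}

\begin{remark}[Recovering the Signals]
Above the threshold the signals can be reconstructed too. Given $\eta\in(0,1)$, take $\delta$ from Lemma~\ref{lem:fit} and use Lemma~\ref{lem:rough} with $\zeta=\eta\delta^2/80$. For a new sketch, $x$ is a $\delta$-fit in $\Psi$ with probability at least $1-\eta/2-o(1)$. So least squares over the $\delta$-regular vectors recovers $\Phi x$ to error $\eta$ with probability at least $1-\eta$.
\end{remark}

\end{document}
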